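\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SDP}{\mathrm{SDP}}

\title{A one-vertex proof of the $0.82$ guarantee for identifying subcohorts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $0.82$ sensitivity guarantee for Worah's subcohort identification algorithm. The original argument follows three vectors through the rounding and optimizes a two-variable ratio in two cases. We look at one vertex at a time and apply the Cauchy--Schwarz inequality once. This gives the same constant, for the same algorithm, and one more observation gives that constant for the cut objective. The original passage from cut sizes to vertex counts needs a hypothesis that is missing from the printed statement. It suffices that the optimal subcohort contains a small fraction of the negative class, as it does in the intended application. Without such a hypothesis the statement is false, and we show that the best constant is then $0.3918\ldots$
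\end{abstract}

\section{Introduction}
A sparse linear test can seldom separate two classes of patients completely, but it may still isolate a small group drawn mostly from one class. Worah~\cite{worah} models the search for such a group, called a subcohort, as a cut problem on a complete bipartite graph with side constraints. The algorithm of that paper solves a semidefinite program (SDP) and rounds the solution with a random hyperplane. Its main theorem says that the sensitivity, which measures the number of positive cases selected, is at least $\alpha\simeq0.82$ times that of the optimal subcohort.

In this paper, we derive the guarantee from a single inequality: the probability that a vertex is selected is at least $\alpha$ times the SDP value of any edge at that vertex.

\subsection{Related literature}
Hyperplane rounding, and its analysis by comparing a probability with an SDP term, are due to Goemans and Williamson~\cite{gw}. Up to scaling, the objective in~\cite{worah} is their MAX DI-CUT objective, for which they proved the ratio $0.79607$ on general directed graphs. Feige and Goemans~\cite{fg}, Lewin, Livnat and Zwick~\cite{llz}, and Brakensiek, Huang, Potechin and Zwick~\cite{bhpz} obtained larger ratios, up to $0.87446$. These use a stronger relaxation and different rounding, so they do not analyze the present algorithm. We borrow two standard devices from this literature (see~\cite[Section 2]{bhpz}): writing an edge term as one inner product, and splitting vectors into parts parallel and orthogonal to a reference vector.

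The problem, the algorithm and the constant $\alpha$ are Worah's. The only earlier argument for this constant that we know is the one in~\cite{worah}.\footnote{Our descriptions of its statements and proofs refer to the arXiv text.} It places the three vectors of an edge term on a circle and distinguishes two cases. In each it locates the critical points of a two-variable ratio and reads the maximum from a plot. It then identifies a ratio of cut sizes with a ratio of vertex counts. The first and last steps both need justification (see Remark~\ref{rem:plane} and Theorem~\ref{thm:sharp}). We use no lemma from~\cite{worah}.

\section{Overview of our results}
{\em Motivation:} Sensitivity counts vertices, so its expectation depends only on the probability that each vertex is selected. There is no need to compute the probability that an edge is cut. A vertex whose vector makes an angle $\pi-2a$ with the reference vector is selected with probability $2a/\pi$. By Cauchy--Schwarz, each of its edges has SDP value at most $(\sin^2a+\sin a)/2$. The worst ratio between these two quantities is
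\begin{equation}\label{eqn:alpha}
\alpha:=\min_{0<a\le\pi/2}\ \frac{4a}{\pi(\sin^2a+\sin a)},\qquad 0.8197<\alpha<0.82 .
\end{equation}
This is the constant reported as $1/1.22\simeq0.82$ in~\cite{worah}.

\medskip\noindent{\em Contribution:}
\begin{itemize}
\item We prove the sensitivity guarantee by summing this comparison over the edges (Theorem~\ref{thm:main}). The proof needs no coplanarity, case analysis, two-variable optimization or plot.
\item We obtain the factor $\alpha$ for the cut objective, on every feasible instance, from the same comparison (Theorem~\ref{thm:cut}). This is the approximation guarantee announced in the abstract of~\cite{worah}.
\item We show that the sensitivity guarantee fails if its printed hypothesis is the only one imposed, and we determine the correct constant in that generality (Theorem~\ref{thm:sharp}). The first two results do not depend on this one.
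\end{itemize}

\noindent{\em Organization:} Section~\ref{sec:problem} defines the problem and states the theorems. Their proofs follow the references, in Sections~\ref{sec:main}--\ref{sec:sharp}.

\section{Underlying theoretical problem}\label{sec:problem}
The input consists of disjoint nonempty sets $U$ (positive cases) and $V$ (negative cases) with $n$ vertices in total, a point $x_i\in\RR^d$ for each vertex, a vertex $u_0\in U$, a threshold $\theta\in\RR$ and a sparsity parameter $s>0$. The SDP of~\cite{worah} chooses $h\in\RR^d$ and unit vectors $v_i\in\RR^n$. With $v_0:=v_{u_0}$, it reads
\begin{equation}\label{eqn:sdp}
\begin{aligned}
\max\quad&\sum_{u\in U,\ u'\in V}\tfrac14\langle v_0+v_u,\ v_0-v_{u'}\rangle\\
\text{s.t.}\quad&\langle h,x_u\rangle\le-\theta\langle v_u,v_0\rangle&&(u\in U),\\
&\langle h,x_{u'}\rangle\ge\theta\,(1-\langle v_{u'},v_0\rangle)&&(u'\in V),\\
&\|h\|_1\le s.
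\end{aligned}
\end{equation}
We have factored the objective of~\cite{worah} and multiplied it by $3/8$, which affects neither the optimizers nor the ratios. Let $\SDP$ denote the optimal value.

A {\em subcohort} is a set $S=S_U\cup S_V$ with $u_0\in S_U\subseteq U$ and $S_V\subseteq V$. It is {\em feasible} if the assignment $v_i=v_0$ on $S$ and $v_i=-v_0$ off $S$ satisfies the constraints for some $h$.\footnote{We impose the constraint at $u_0$ in the integer problem too, so that~\eqref{eqn:sdp} is a relaxation of it.} The objective then equals the cut size $|S_U|\,|V\setminus S_V|$. Throughout, $S^*$ is a feasible subcohort of maximum cut size, so
\begin{equation}\label{eqn:relax}
\SDP\ \ge\ \OPT:=|S_U^*|\,|V\setminus S_V^*| .
\end{equation}

\begin{algorithm}[htb]
\caption{Identify subcohort (Worah~\cite{worah})}\label{alg}
\begin{algorithmic}[1]
\State Compute an optimal solution $(h,\{v_i\})$ of~\eqref{eqn:sdp}.
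\State Draw a standard Gaussian vector $\gamma\in\RR^n$ and put $z_i=\operatorname{sign}\langle v_i,\gamma\rangle$.
\State {\bf return} $h$ and $S=\{i: z_i=z_{u_0}\}$.
\end{algorithmic}
\end{algorithm}

As in the proofs of~\cite{worah}, all vertices share one Gaussian vector, the subcohort is the side containing $u_0$, and guarantees are in expectation.

\begin{theorem}[Sensitivity]\label{thm:main}
The output of Algorithm~\ref{alg} satisfies
\[
\EE|S_U|\ \ge\ \alpha\,\frac{\SDP}{|V|}\ \ge\ \alpha\Big(1-\frac{|S_V^*|}{|V|}\Big)|S_U^*| .
\]
In particular, if $|S_V^*|\ll|V|$, then the expected sensitivity $\EE|S_U|/n$ is at least $\alpha-o(1)\simeq0.82$ times that of $S^*$.
\end{theorem}

Here $A\ll B$ means $A/B\to0$. Since $\alpha>1/1.22$, the factor $1/1.22$ of~\cite{worah} holds with no error term once $|S_V^*|/|V|$ is below an absolute constant.

The hypothesis printed in~\cite{worah} is $|S_U^*|\ll|U|$. In the setting of that paper, subcohorts are meant to have $|S_V^*|$ smaller than $|S_U^*|$, and the two classes have comparable sizes. Then $|S_V^*|\le|S_U^*|\ll|U|=O(|V|)$, and Theorem~\ref{thm:main} gives the claimed guarantee. It also does so for arbitrary class sizes if the proportion of positive cases in $S^*$ is at least that in the whole cohort, since this says $|S_V^*|/|V|\le|S_U^*|/|U|$. For the objective itself, no hypothesis is needed.

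\begin{theorem}[Cut size]\label{thm:cut}
The output of Algorithm~\ref{alg} satisfies
\[
\EE\big[\,|S_U|\,|V\setminus S_V|\,\big]\ \ge\ \alpha\cdot\SDP\ \ge\ \alpha\cdot\OPT .
\]
\end{theorem}

The last theorem shows that no proof can obtain the factor $0.82$ for sensitivity from $|S_U^*|\ll|U|$ alone.

\begin{theorem}[Unbalanced classes]\label{thm:sharp}
Let $\beta=\frac2\pi\arcsin\frac1{\sqrt3}=0.3918\ldots$
\begin{itemize}
\item[(a)] There are instances with $\OPT>0$ and a unique optimal subcohort such that $|S_V^*|\ll|S_U^*|\ll|U|$ and $\EE|S_U|\le(\beta+o(1))|S_U^*|$.
\item[(b)] Every instance with $\OPT>0$ has $\EE|S_U|\ge\beta\,|S_U^*|$.
\end{itemize}
\end{theorem}

\section{Conclusion and limitations}
The constant $0.82$ comes from comparing one selection probability with one Cauchy--Schwarz bound. It holds for the cut size on every feasible instance, and for sensitivity when the optimal subcohort contains a small fraction of $V$. Like the sensitivity theorem of~\cite{worah}, our results concern the set $S$ returned by the rounding. We do not claim that $S$ satisfies the separation constraints, and we do not address the other theorems or the experiments of~\cite{worah}.

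\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
Put $\sigma_i=1$ for $i\in U$ and $\sigma_i=-1$ for $i\in V$, and let $w_i=(v_0+\sigma_iv_i)/2$. The objective in~\eqref{eqn:sdp} is then $\sum_{u,u'}\langle w_u,w_{u'}\rangle$. Let $E_i$ be the event $\sigma_iz_i=z_{u_0}$. It means $i\in S$ when $i\in U$, and $i\notin S$ when $i\in V$.

\begin{lemma}\label{lm:vertex}
For any vertices $i$ and $j$, we have $\PR(E_i)\ge\alpha\langle w_i,w_j\rangle$.
\end{lemma}
\begin{proof}
Write the angle between $\sigma_iv_i$ and $v_0$ as $\pi-2a_i$, with $a_i\in[0,\pi/2]$. The hyperplane $\gamma^\perp$ meets a plane containing these two vectors in a uniformly random line, so it separates them with probability $(\pi-2a_i)/\pi$, as in~\cite{gw}. Thus
\begin{equation}\label{eqn:angle}
\PR(E_i)=\frac{2a_i}{\pi},\qquad\text{while}\qquad \|w_i\|^2=\langle w_i,v_0\rangle=\frac{1-\cos2a_i}{2}=\sin^2a_i .
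\end{equation}
By Cauchy--Schwarz and the definition of $\alpha$,
\[
\langle w_i,w_j\rangle=\frac{\langle w_i,v_0\rangle+\langle w_i,\sigma_jv_j\rangle}{2}\le\frac{\sin^2a_i+\sin a_i}{2}\le\frac{\PR(E_i)}{\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Summing the lemma over $(i,j)\in U\times V$ gives $|V|\cdot\EE|S_U|\ge\alpha\cdot\SDP$. Now apply~\eqref{eqn:relax}.
\end{proof}

\noindent{\em The digits of $\alpha$:} The bounds in~\eqref{eqn:alpha} can be checked without a plot. Substituting $t=\sin a$ gives $\alpha=\frac4\pi\min_t\frac{g(t)}{1+t}$, where $g(t)=\arcsin(t)/t=1+t^2/6+\cdots$. The series has nonnegative coefficients, so $g''\ge1/3$ on $(0,1)$. From $\arcsin\frac45=0.927295\ldots$ we get
\[
g(\tfrac45)=1.15911\ldots,\qquad g'(\tfrac45)=\tfrac54\big(\tfrac53-g(\tfrac45)\big)=0.63443\ldots
\]
With $x=t-\frac45$, Taylor's theorem gives
\[
g(t)-0.6438\,(1+t)\ \ge\ 0.0002-0.01|x|+x^2/6\ >\ 0,
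\]
the last quadratic having negative discriminant. Hence $\alpha\ge\frac4\pi\cdot0.6438>0.8197>1/1.22$. Taking $t=\frac45$ gives $\alpha<0.82$.

\section{Proof of Theorem~\ref{thm:cut}}\label{sec:cut}
\begin{proof}
We show that, at an optimum of~\eqref{eqn:sdp}, the events $E_u$ and $E_{u'}$ are nested for every $(u,u')\in U\times V$.

Put $p_i=\sin^2a_i$ and $r_i=\sqrt{p_i(1-p_i)}$. By~\eqref{eqn:angle}, $w_i=p_iv_0+y_i$ with $y_i\perp v_0$ and $\|y_i\|=r_i$. Therefore
\begin{equation}\label{eqn:align}
\langle w_u,w_{u'}\rangle=p_up_{u'}+\langle y_u,y_{u'}\rangle\le p_up_{u'}+r_ur_{u'} .
\end{equation}
Turn all the $y_i$ to a common direction orthogonal to $v_0$, keeping their lengths. This preserves $\|v_i\|$ and $\langle v_i,v_0\rangle$, hence feasibility, and it makes every inequality~\eqref{eqn:align} an equality. So at an optimum they are all equalities already.

Fix $(u,u')$. Equality in~\eqref{eqn:align} gives a unit vector $e\perp v_0$ such that $\sigma_iv_i=(2p_i-1)v_0+2r_ie$ for both $i=u$ and $i=u'$. Up to a null set, $E_i$ is then the event
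\[
2p_i-1+2r_iT>0,\qquad\text{where } T=\langle e,\gamma\rangle/\langle v_0,\gamma\rangle .
\]
Each of the two events says that $T$ exceeds a threshold, possibly infinite, so one contains the other. Applying Lemma~\ref{lm:vertex} at both endpoints,
\[
\PR(E_u\cap E_{u'})=\min\{\PR(E_u),\PR(E_{u'})\}\ge\alpha\langle w_u,w_{u'}\rangle .
\]
Summing over $U\times V$ and using~\eqref{eqn:relax} proves the theorem.
\end{proof}

\begin{remark}\label{rem:plane}
The coplanarity assumed in~\cite{worah} thus follows from optimality, and the last display can fail without it. Let $v_0,v_u,-v_{u'}$ make pairwise angles $\pi/3$. A hyperplane separates either none or two of the three pairs, so $\PR(E_u\cap E_{u'})=1/2$. The edge term is $5/8$, and the ratio is $0.8<\alpha$. If the SDP is solved only approximately, one should therefore align the $y_i$ before rounding. Lemma~\ref{lm:vertex} needs no such step, as it holds for all unit vectors.
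\end{remark}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}
In the variables $p_i\in[0,1]$, with $p_{u_0}=1$, the constraints of~\eqref{eqn:sdp} are
\[
\langle h,x_u\rangle\le\theta(1-2p_u),\qquad\langle h,x_{u'}\rangle\ge2\theta p_{u'},\qquad\|h\|_1\le s .
\]
The vectors $p$ that satisfy them for some $h$ form a convex set $K$. By Section~\ref{sec:cut}, an optimal SDP solution maximizes over $K$ the function
\[
F(p)=P_UP_V+R_UR_V,\qquad\text{where } P_W=\sum_{i\in W}p_i,\quad R_W=\sum_{i\in W}r_i .
\]

\begin{proof}[Proof of (a)]
Take $d=2$, $\theta=s=1$ and $x_{u_0}=(-1,-1)$. The constraint at $u_0$ and the sparsity constraint force $h=(\lambda,1-\lambda)$ with $\lambda\in[0,1]$. For an integer $m\ge2$, add the following vertices.
\begin{center}
\begin{tabular}{cccl}
class&number&point&resulting constraint\\\hline
$U$&$m^2$&$(-1,1)$&$p_i\le\lambda$\\
$U$&$m^3$&$(1,1)$&$p_i=0$\\
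$V$&$1$&$(2,2)$&none\\
$V$&$m$&$(0,2/m)$&$p_i\le(1-\lambda)/m$
\end{tabular}
\end{center}
An integer solution has $p_i=0$ in the last row. So the optimal subcohort is unique, and it has $\lambda=1$, $|S_U^*|=\OPT=m^2+1$ and $|S_V^*|=m$.

For any feasible SDP solution, put $\mu=\min\{\lambda,1/2\}$. Then
\[
P_UP_V\le2(m^2+1),\qquad R_U\le m^2\sqrt{\mu(1-\mu)},\qquad R_V\le\tfrac12+\sqrt{m(1-\mu)} .
\]
Hence $m^{-5/2}F\le\sqrt\mu\,(1-\mu)+o(1)$, uniformly as $m\to\infty$. The function $\sqrt\mu\,(1-\mu)$ has its unique maximum at $\mu=1/3$. That value is attained up to $o(1)$ by taking $\lambda=1/3$ and every $p_i$ at its upper bound. Thus $\lambda\to1/3$ along optimal solutions, and~\eqref{eqn:angle} gives
\[
\EE|S_U|\le1+m^2\cdot\tfrac2\pi\arcsin\sqrt\lambda=(\beta+o(1))|S_U^*| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
Let $p$ come from the optimal SDP solution, and let $p^*\in K$ be the $0/1$ vector that comes from $S^*$. Since $F(p)\ge\OPT>0$, we have $P_V>0$. Put $k=|S_U^*|$ and $b=\arcsin(1/\sqrt3)$. Suppose that $\EE|S_U|<\beta k$, that is, $\sum_{u\in U}a_u<kb$. We show that $p(t)=(1-t)p+tp^*$ improves on $p$ for small $t>0$.

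Because $p_i^*\in\{0,1\}$,
\[
p_i(t)\big(1-p_i(t)\big)=(1-t)\big(r_i^2+t(p_i-p_i^*)^2\big).
\]
Together with $p_i(t)\ge(1-t)p_i$, this gives $F(p(t))\ge P_VA(t)+R_VB(t)$, with equality at $t=0$, where
\begin{align*}
A(t)&=(1-t)\big((1-t)P_U+tk\big),\\
B(t)&=(1-t)\Big(\sum_{u\in S_U^*}\sqrt{r_u^2+t\cos^4a_u}+\sum_{u\in U\setminus S_U^*}r_u\Big).
\end{align*}
It suffices to show that both functions have a positive right derivative at $0$.

Lemma~\ref{lm:vertex} with $j=i$ gives $P_U\le\EE|S_U|/\alpha<\beta k/\alpha<k/2$. Hence $A'(0)=k-2P_U>0$.

If $a_u=0$ for some $u\in S_U^*$, then $B'(0)=+\infty$. Otherwise
\[
B'(0)=\sum_{u\in S_U^*}\phi(a_u)-\sum_{u\in U\setminus S_U^*}r_u,\qquad\phi(a)=\tfrac12(1-3\sin^2a)\cot a .
\]
We have $\phi(b)=0$ and
\[
\phi'(a)+2=\frac{(3\sin^2a-1)(2\sin^2a+1)}{2\sin^2a},
\]
so $\phi(a)+2a$ has minimum $2b$ on $(0,\pi/2]$. Also $r_u\le2a_u$. Therefore $B'(0)\ge2kb-2\sum_{u\in U}a_u>0$. This contradicts the optimality of $p$.
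\end{proof}

\end{document}
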